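# Which States Should a Simplified POMDP Keep? Optimal Horizon-Free Guarantees for Belief Truncation

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner for a Partially Observable Markov Decision Process (POMDP) can keep a few states and observations at each node of its tree and still bound the optimal value deterministically. The bounds hold for any choice of subsets, but their gap grows with the probability mass that is discarded. We ask how the subsets should be chosen. Keeping the most likely states, or sampling them, can be worse than the best choice by a factor proportional to the horizon. We give a rule with no such dependence. Keeping $K$ states per node, it discards at most $(K+1)/(K+1-k)$ times as much mass as any choice of $k$ states per node, even one made with complete knowledge of the model and the policy. This holds for every POMDP, policy and horizon, and extends to subsets of observations. The rule adapts the Misra–Gries summary from data streams, uses no lookahead, and has the time complexity of beam search. Its factor is optimal. When $k/K=\alpha$, no single-pass rule, even a randomized one, guarantees a factor below $1/(1-\alpha)$. Unless P = NP, neither does any polynomial-time algorithm that reads the whole model.

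## 1 Introduction

An agent that acts on noisy observations must reason about many possible states and many possible futures. POMDPs describe this problem exactly, but their belief trees are usually too large to build. Online solvers therefore work with a small part of the tree, and most relate their answer to the original problem only asymptotically or with high probability.

Barenboim and Indelman [2] showed that the relation can be made deterministic. Their *simplified POMDP* keeps a subset of the states and observations at each node, without renormalizing. Giving the missing probability mass the best and the worst possible rewards yields upper and lower bounds on the value. The subsets are arbitrary in their analysis and sampled in their algorithms. They observe that the gap is governed by the probability that a trajectory leaves the subsets, and recommend maximizing coverage.

This leaves a basic question. *Given room for $K$ states at each belief node, which states should be kept?* The $K$ most likely states are optimal for one step. Over many steps, however, a slot is a reusable resource. A state that holds the same small mass forever saves that mass once. A slightly less likely state, through which fresh mass passes at every step, saves almost as much each time. The current belief does not distinguish the two, so a good choice appears to require knowledge of the future.

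In this paper, we show that it does not. Our contributions are as follows. First, we give a selection rule that competes with every simplified POMDP of smaller width, for all policies at once, with a factor independent of the horizon and of the numbers of states and observations. No mixing or observability assumption is made. Second, we deduce that $k/\varepsilon$ states per node match the bounds of every $k$-state simplification to within $\varepsilon$ times the range of the return. Third, we show that beam search and sampling need $\Omega(kT)$ states to achieve a constant factor at horizon $T$. Last, we prove that our factor is the exact threshold, both for single-pass rules and for polynomial-time algorithms with unlimited lookahead.

## 2 Related Work

POMCP [16] and DESPOT [18] select states and observations by sampling, and Lim et al. [10] give probabilistic guarantees for weighted particle beliefs. The deterministic bounds of [2] were recently extended to robust MDPs by Massas and Indelman [11]. Both [2] and [11] note that tightness depends on the mass captured. Neither compares the selected subsets with the best ones of a given size.

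Truncated distributions are also common outside planning. The finite state projection [13] uses discarded mass as an error certificate for Markov chains, and witnessing subsystems [6] play a similar role in verification. In filtering, keeping the heaviest hypotheses is justified as an optimal projection at the current step, by Pal et al. [14], Saeedi et al. [15] and recently Duran-Martin [5]. Summing such one-step guarantees costs a factor of the horizon, and we show that this cost is real. Boyen and Koller [4] prevent errors from accumulating by assuming that the process mixes.

Our rule borrows its basic operation from the frequent-items summary of Misra and Gries [12], in the form used by Agarwal et al. [1]: subtract the $(K+1)$-th largest counter from all counters. Charging these subtractions to the mass outside $k$ distinguished items is the idea behind the tail bounds of Berinde et al. [3]. Liberty [9] carried the same operation to matrices. In the frequent-items problem, mass stays with its item and the comparison set is fixed. Here mass splits, merges and branches over observations, and the comparison set changes from node to node.

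The form of our factor recalls the paging bound of Sleator and Tarjan [17], and the subtraction resembles the rent in Young's Landlord algorithm [20]. In paging, randomization reduces the factor to roughly its logarithm [19]. For belief truncation, we show that randomization gives no asymptotic improvement. Our hardness result is a reduction from a theorem of Guruswami and Lee [7].

## 3 Preliminaries

We consider a POMDP with finite state, action and observation spaces $\mathcal X,\mathcal A,\mathcal Z$, prior $b_0$, and time steps $0,\dots,T$. The models may depend on time, which can always be absorbed into the state. The reward $r_t(x,a)$ lies in a known interval $[R_{\min,t},R_{\max,t}]$ of length $\Delta_t$, so discounting is included. We write $\Delta=\sum_t\Delta_t$ for the range of the return.

A history is $h_t=(a_0,z_1,\dots,a_{t-1},z_t)$, and $haz$ denotes the extension of $h$ by an action and an observation. A policy $\pi$ maps histories to actions. It induces a law $\mathbb P^\pi$ on trajectories and a value $V^\pi$.

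For a nonnegative vector $v$ on $\mathcal X$, let $\|v\|$ be the sum of its entries. The unnormalized belief update is
$$
(F_{a,z}v)(x')=\mathbb P(z\mid x')\sum_x\mathbb P(x'\mid x,a)\,v(x).
$$
It is monotone in $v$ and conserves mass:
$$
\sum_{z}\|F_{a,z}v\|=\|v\|. \tag{1}
$$

## 4 Simplified POMDP

A *simplification* $S$ assigns a set $\mathcal X_S(h)\subseteq\mathcal X$ to each history and a set $\mathcal Z_S(h,a)\subseteq\mathcal Z$ to each history and action. It has *width* $(k,m)$ if these sets have at most $k$ and $m$ elements, respectively. We allow the state set to depend on the latest observation, so state sets chosen before that observation, as in [2, Section 4], are a special case.

Let $E_t(S)$ be the event that all states and observations up to time $t$ lie in their assigned sets. The *discarded mass* is
$$
\delta_t^\pi(S)=1-\mathbb P^\pi(E_t(S)).
$$
The bounds of [2, Theorem 2], with auxiliary value bounds obtained by summing the reward bounds, can be written as
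$$
\begin{aligned}
\mathcal L^\pi(S)&=\sum_{t=0}^T\Big(R_{\min,t}+\mathbb E^\pi\big[(r_t-R_{\min,t})\mathbf 1_{E_t(S)}\big]\Big),\\
\mathcal U^\pi(S)&=\sum_{t=0}^T\Big(R_{\max,t}-\mathbb E^\pi\big[(R_{\max,t}-r_t)\mathbf 1_{E_t(S)}\big]\Big).
\end{aligned} \tag{2}
$$
They satisfy $\mathcal L^\pi(S)\le V^\pi\le\mathcal U^\pi(S)$, and their gap is
$$
\mathcal U^\pi(S)-\mathcal L^\pi(S)=\sum_{t=0}^T\Delta_t\,\delta_t^\pi(S). \tag{3}
$$
Let $\mathcal L(S,a)$ and $\mathcal U(S,a)$ be the maxima of the two bounds over policies whose first action is $a$. They enclose the optimal value of that action.

We now define the **shrinking rule**, which builds a simplification $R$ of width $(K,M)$. It propagates an auxiliary vector of *credits*. The root receives $c^-_\emptyset=b_0$, and a node $h$ that receives $c_h^-$ proceeds as follows.

1. **States.** Let $\mathcal X_R(h)$ consist of the $K$ states with the largest credit. Let $\theta_h$ be the $(K+1)$-th largest entry of $c_h^-$, and set
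$$
c_h(x)=\max\{c_h^-(x)-\theta_h,\,0\}. \tag{4}
$$
2. **Observations.** For each action $a$, let $\mathcal Z_R(h,a)$ consist of the $M$ observations with the largest $\|F_{a,z}c_h\|$. Set $c^-_{haz}=F_{a,z}c_h$ for these observations, and $c^-_{haz}=0$ for the others.

Ties are broken arbitrarily. If $|\mathcal X|\le K$, all states are kept and $\theta_h=0$. If $|\mathcal Z|\le M$, all observations are kept.

The only difference from beam search is that the surviving states also pay $\theta_h$. A state that occupies a contested slot without receiving fresh mass eventually runs out of credit. Credits serve only to choose the subsets. The bounds (2) are still computed from the true probabilities.

## 5 Deterministic Guarantees for the Selected Subsets

Fix $1\le k\le K$ and $1\le m\le M$, and let
$$
\alpha=\max\Big\{\frac{k}{K+1},\ \frac{m}{M+m}\Big\}.
$$
If the rule keeps all observations, take instead $\alpha=k/(K+1)$, with no restriction on $m$.

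### 5.1 Fixed Policy Guarantees

Our main theorem says that $R$ nearly contains every narrower simplification.

**Theorem 1.** *For every POMDP, policy $\pi$, simplification $S$ of width $(k,m)$, and time $t$,*
$$
1-\mathbb P^\pi\big(E_t(S)\cap E_t(R)\big)\le\frac{\delta_t^\pi(S)}{1-\alpha}. \tag{5}
$$
*In particular,*
$$
\delta_t^\pi(R)\le\frac{\delta_t^\pi(S)}{1-\alpha}
\qquad\text{and}\qquad
\mathbb P^\pi\big(E_t(S)\setminus E_t(R)\big)\le\alpha. \tag{6}
$$

*Proof.* See Appendix A.1. ∎

The simplification $S$ may be tailored to the policy, the rewards and the time $t$, whereas $R$ depends on none of these. The state and observation terms enter through a maximum, so the two kinds of simplification do not compound.

The intuition is as follows. Each subtraction is paid in full by at least $K+1$ states, of which at most $k$ belong to $S$. A fixed share of every payment therefore comes from mass that $S$ has discarded. That mass can be spent only once, however long the horizon is.

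Combining (3) and (6) gives a guarantee on the gap.

**Corollary 1.** *For every policy $\pi$ and every $S$ of width $(k,m)$,*
$$
\mathcal U^\pi(R)-\mathcal L^\pi(R)\le\frac{\mathcal U^\pi(S)-\mathcal L^\pi(S)}{1-\alpha}.
$$

For example, with $2k-1$ states and $m$ observations per node, the gap is at most twice the smallest gap attainable at width $(k,m)$.

### 5.2 Optimality Guarantees and Early Stopping

Planning uses the two bounds separately. A poor action can be pruned through its upper bound while its gap is still large. The second inequality in (6) controls each side.

**Corollary 2.** *For every $S$ of width $(k,m)$ and every action $a$,*
$$
\mathcal L(R,a)\ge\mathcal L(S,a)-\alpha\Delta,
\qquad
\mathcal U(R,a)\le\mathcal U(S,a)+\alpha\Delta.
$$

*Proof.* See Appendix A.2. ∎

For $0<\varepsilon\le1$, taking $K=\lceil k/\varepsilon\rceil$ and $M=\lceil m/\varepsilon\rceil$ makes both errors at most $\varepsilon\Delta$.

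The early stopping criterion of [2] ends the search when one action's lower bound exceeds the upper bounds of all the others. By Corollary 2, if any simplification of width $(k,m)$ meets this criterion with a margin greater than $2\alpha\Delta$, then $R$ certifies the same action.

### 5.3 A Budget Shared Between Nodes

Some nodes may need many more states than others. Let $N^\pi(S)=\sum_h|\mathcal X_S(h)|$, where the sum runs over histories whose actions follow $\pi$. For $\lambda>0$, define $R_\lambda$ by using $\theta_h=\lambda$ in (4), keeping all observations, and keeping exactly the states whose credit remains positive. Branches with no credit need not be built. This is the toppling rule of the divisible sandpile [8], applied along the belief tree.

**Theorem 2.** *For every policy $\pi$, simplification $S$ and time $t$,*
$$
\delta_t^\pi(R_\lambda)\le\delta_t^\pi(S)+\lambda N^\pi(S),
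\qquad
N^\pi(R_\lambda)\le N^\pi(S)+\delta_T^\pi(S)/\lambda.
$$

*Proof.* See Appendix A.3. ∎

Thus, if $N$ history–state pairs can cover all but $\delta>0$ of a policy's mass, the choice $\lambda=\delta/N$ covers all but $2\delta$ with at most $2N$ pairs.

### 5.4 Limits of Other Selection Rules

Our lower bounds need only one action and one observation. We call such a POMDP a *chain*, omit $\pi$, and let width mean the number of states kept at each time. We begin with the standard rules.

**Theorem 3.** *Let $2\le k\le K$ and $0<\delta\le1/2$. There is a time-homogeneous chain with a width-$k$ simplification $S$ such that $\delta_t(S)=\delta$ for all $t$, and for which the following holds. Suppose that $S'$ is built by one of these rules:*

1. *keep the $K$ most likely states under the exact belief;*
2. *keep the $K$ heaviest states of the propagated truncated belief (beam search);*
3. *keep the first $K$ distinct states in independent draws from the exact belief, with any dependence between different times.*

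*Then*
$$
\mathbb E\,\delta_t(S')\ge\frac{1-\delta}{2}\Big(1-e^{-(k-1)\delta t/(2K)}\Big).
$$

*Proof.* See Appendix A.4. ∎

As $\delta\to0$, the ratio of this bound to $\delta$ tends to $(k-1)t/(4K)$. These rules therefore need $K=\Omega(kT)$ to guarantee a constant factor. The third rule includes sampling whole trajectories until each node is full.

We next show that the factor in Theorem 1 cannot be improved. Call a rule *single-pass* if its set at time $t$ depends only on the prior, the transitions up to time $t$, the horizon and its own randomness.

**Theorem 4.** *Let $0<\varepsilon<1$.*

*(a) For all $1\le k\le K$ and every deterministic single-pass rule of width $K$, there is a chain on which its output $S'$ satisfies*
$$
\delta_T(S')>\Big(\frac{K}{K+1-k}-\varepsilon\Big)\delta_T(S)
$$
*for some $S$ of width $k$.*

*(b) For every rational $\beta\in(0,1)$, there are integers $K$ and $k=\beta K$ and a distribution over chains with the following property. Every chain has a width-$k$ simplification with $\delta_T\le1-\beta+\varepsilon$, while every randomized single-pass rule of width $K$ has $\mathbb E\,\delta_T\ge1-\varepsilon$.*

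*Proof.* See Appendix A.5. ∎

A planner that knows the model is free to look ahead. In the worst case, this does not help an efficient algorithm.

**Theorem 5.** *Fix rational $\beta,\varepsilon\in(0,1)$. Given an explicitly listed chain and an integer $K$, it is NP-hard to distinguish between the following cases:*

- *some simplification of width $\lfloor\beta K\rfloor$ has $\delta_T\le1-\beta+\varepsilon$;*
- *every simplification of width $K$ has $\delta_T\ge1-\varepsilon$.*

*Proof.* See Appendix A.6. ∎

The discarded mass of a given simplification of a chain is computable in polynomial time. Taking $\varepsilon$ small, we conclude that unless P = NP, no polynomial-time algorithm of width $K$ competes with width $\lfloor\beta K\rfloor$ within a constant factor below $1/(1-\beta)$. The shrinking rule attains $1/(1-\beta)$.

The same conclusion applies to the value bounds. Give reward $1$ at time $T$, with reward interval $[0,1]$, and let all earlier rewards and intervals be zero. Then the gap is $\delta_T$ and the lower bound is $1-\delta_T$. For state simplification, Theorems 4(b) and 5 therefore show that both the factor in Corollary 1 and the lower-bound error in Corollary 2 are asymptotically optimal.

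## 6 Algorithm

The procedure below builds $R$ and computes its bounds. It carries the true retained mass $\bar b$ alongside the credit $c$.

> **Expand**$(t,\bar b,c)$
>
> 1. Let $\theta$ be the $(K+1)$-th largest entry of $c$. Set $\bar b$ to zero outside the $K$ states of largest credit, and set $c\leftarrow\max\{c-\theta,0\}$.
> 2. For each action $a$, set
>    $\ell_a\leftarrow\sum_x\bar b(x)\,(r_t(x,a)-R_{\min,t})$ and
>    $u_a\leftarrow\sum_x\bar b(x)\,(r_t(x,a)-R_{\max,t})$.
> 3. If $t<T$, then for each $a$ and each of the $M$ observations with the largest $\|F_{a,z}c\|$, add **Expand**$(t+1,F_{a,z}\bar b,F_{a,z}c)$ to $(\ell_a,u_a)$.
> 4. Return $(\max_a\ell_a,\ \max_a u_a)$.

In the root call **Expand**$(0,b_0,b_0)$, we obtain $\mathcal L(R,a)=\ell_a+\sum_tR_{\min,t}$ and $\mathcal U(R,a)=u_a+\sum_tR_{\max,t}$.

### 6.1 Anytime Use

The subsets at a node depend only on the path from the root. The tree can therefore be built lazily, in whatever order an exploration strategy prescribes. Every partial tree is itself a simplification and gives valid bounds. The guarantees of Section 5 describe the bounds reached once it is complete. If time remains, one can double $K$ and $M$, repeat, and keep the best bounds found.

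### 6.2 Time Complexity

Suppose that each state and action has at most $B$ possible pairs of next state and observation. Expanding one action at one node touches at most $KB$ pairs. With hashing and linear-time selection, this takes $O(KB)$ operations, as in beam search. The overhead is one extra number per retained state.

## 7 A Worked Example

We evaluate the chain of Theorem 3 with $k=2$, $K=10$ and $\delta=0.1$. A hub starts with mass $0.9$, and twenty absorbing states start with $0.005$ each. At each step, the non-absorbed mass moves to a side state with probability $0.005$, and to the hub otherwise. The figures below come from closed forms, not simulations.

| Rule | Discarded mass at $t=500$ |
|---|---|
| Beam search | $0.955-0.9\cdot0.995^{500}\approx0.88$ |
| Sampling ten distinct states | at least $0.41$ in expectation |
| Shrinking rule | at most $0.10$ |

Beam search always prefers an absorbing state to the slightly less likely side state, so it loses mass at every step. The shrinking rule removes the credit of all absorbing states at time zero. It then keeps the hub and the side state forever.

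## 8 Discussion and Future Work

The guarantees are relative. If every narrow simplification discards most of the mass, they say little, and they do not remove the exponential growth of the tree with its depth. The rule also enumerates the successors of each retained state, which is more expensive than sampling when transitions are dense. We have not evaluated it on benchmark problems.

Three questions remain. For finite widths, the optimal deterministic single-pass factor lies between $K/(K+1-k)$ and $(K+1)/(K+1-k)$. Our lower bounds concern states, and we have not determined the best polynomial-time factor for observations. Finally, state-dependent auxiliary bounds make some discarded mass more costly than other mass, which suggests a weighted version of the rule.

## 9 Conclusions

We studied how to choose the subsets that define a simplified POMDP. Choosing states by their likelihood loses a factor of the horizon. Charging each retained state the credit of the best rejected one removes that factor, for all policies and rewards at once. The resulting trade-off between width and discarded mass is asymptotically optimal among single-pass rules and, unless P = NP, among all polynomial-time algorithms.

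## References

1. P. Agarwal, G. Cormode, Z. Huang, J. Phillips, Z. Wei and K. Yi. Mergeable summaries. *ACM Trans. Database Systems*, 2013.
2. M. Barenboim and V. Indelman. Online POMDP planning with anytime deterministic optimality guarantees. arXiv:2310.01791.
3. R. Berinde, P. Indyk, G. Cormode and M. Strauss. Space-optimal heavy hitters with strong error bounds. *ACM Trans. Database Systems*, 2010.
4. X. Boyen and D. Koller. Tractable inference for complex stochastic processes. *UAI*, 1998.
5. G. Duran-Martin. A predictive view on streaming hidden Markov models. arXiv:2604.09208.
6. F. Funke, S. Jantsch and C. Baier. Farkas certificates and minimal witnesses for probabilistic reachability constraints. *TACAS*, 2020.
7. V. Guruswami and E. Lee. Strong inapproximability results on balanced rainbow-colorable hypergraphs. *Combinatorica*, 2018. Also ECCC TR14-043.
8. L. Levine and Y. Peres. Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile. *Potential Analysis*, 2009.
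9. E. Liberty. Simple and deterministic matrix sketching. *KDD*, 2013.
10. M. Lim, T. Becker, M. Kochenderfer, C. Tomlin and Z. Sunberg. Optimality guarantees for particle belief approximation of POMDPs. *JAIR*, 2023.
11. T. Massas and V. Indelman. Scalable robust MCTS with anytime deterministic optimality guarantees. arXiv:2610.15461.
12. J. Misra and D. Gries. Finding repeated elements. *Science of Computer Programming*, 1982.
13. B. Munsky and M. Khammash. The finite state projection algorithm for the solution of the chemical master equation. *J. Chemical Physics*, 2006.
14. C. Pal, C. Sutton and A. McCallum. Sparse forward-backward using minimum divergence beams for fast training of conditional random fields. *ICASSP*, 2006.
15. A. Saeedi, T. Kulkarni, V. Mansinghka and S. Gershman. Variational particle approximations. *JMLR*, 2017.
16. D. Silver and J. Veness. Monte-Carlo planning in large POMDPs. *NIPS*, 2010.
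17. D. Sleator and R. Tarjan. Amortized efficiency of list update and paging rules. *Communications of the ACM*, 1985.
18. A. Somani, N. Ye, D. Hsu and W. S. Lee. DESPOT: Online POMDP planning with regularization. *NIPS*, 2013.
19. N. Young. On-line caching as cache size varies. *SODA*, 1991.
20. N. Young. On-line file caching. *Algorithmica*, 2002.

## Appendix A: Mathematical Analysis

### A.1 Theorem 1

Fix $\pi$ and $S$. Let $\mathcal H_t$ be the set of histories of length $t$ whose actions follow $\pi$ and whose observations are all kept by $S$. Write $(y)_+=\max\{y,0\}$.

**Three vectors.** At each $h\in\mathcal H_t$ we track the mass $p_h$ retained by $S$, the credit $c_h$, and a vector $g_h$ that undergoes both the truncations of $S$ and the subtractions of $R$. A superscript minus denotes the value before states are selected. Start from $p^-_\emptyset=c^-_\emptyset=g^-_\emptyset=b_0$, and set
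$$
p_h=\mathbf 1_{\mathcal X_S(h)}\,p_h^-,\qquad
c_h=(c_h^--\theta_h)_+,\qquad
g_h=\mathbf 1_{\mathcal X_S(h)}\,(g_h^--\theta_h)_+.
$$
For $haz\in\mathcal H_{t+1}$, let $\chi$ be the indicator of $z\in\mathcal Z_R(h,a)$, and set
$$
p^-_{haz}=F_{a,z}p_h,\qquad
c^-_{haz}=\chi F_{a,z}c_h,\qquad
g^-_{haz}=\chi F_{a,z}g_h.
$$
The thresholds $\theta_h$ are those computed by the rule. All these maps are monotone, so induction gives
$$
0\le g_h^-\le\min\{p_h^-,c_h^-\},\qquad 0\le g_h\le\min\{p_h,c_h\}. \tag{7}
$$

Let $P_t,C_t,G_t$ be the sums of $\|p_h\|,\|c_h\|,\|g_h\|$ over $\mathcal H_t$. By construction, $P_t=1-\delta_t^\pi(S)$.

The vector $c_h$ vanishes outside $\mathcal X_R(h)$. By (7), $g_h$ therefore vanishes outside $\mathcal X_S(h)\cap\mathcal X_R(h)$. Also $g_h\le g_h^-$, and $g_h^-$ vanishes after an observation that $R$ discards. A second induction gives
$$
g_h(x)\le\mathbb P^\pi\big(h_t=h,\ x_t=x,\ E_t(S)\cap E_t(R)\big).
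$$
Summing over $h$ and $x$,
$$
G_t\le\mathbb P^\pi\big(E_t(S)\cap E_t(R)\big). \tag{8}
$$

All three totals start at $1$. We show that every selection step satisfies
$$
\text{decrease in }G\ \le\ \text{decrease in }P\ +\ \alpha\cdot(\text{decrease in }C). \tag{9}
$$

**State selection at $h$.** The vector $g$ loses its entries outside $\mathcal X_S(h)$, and at most $\theta_h$ from each of at most $k$ other entries. By (7),
$$
\|g_h^-\|-\|g_h\|\le\sum_{x\notin\mathcal X_S(h)}p_h^-(x)+k\theta_h=\|p_h^-\|-\|p_h\|+k\theta_h.
$$
If $\theta_h>0$, at least $K+1$ entries of $c_h^-$ are at least $\theta_h$. In all cases, then,
$$
\|c_h^-\|-\|c_h\|=\sum_x\min\{c_h^-(x),\theta_h\}\ge(K+1)\theta_h.
$$
Since $\alpha\ge k/(K+1)$, this proves (9) for state selection.

**Observation selection at $h$.** Let $a=\pi(h)$, $Y=\mathcal Z_S(h,a)$ and $W=\mathcal Z_R(h,a)$. Put
$$
w_z=\|F_{a,z}c_h\|,\qquad d=\sum_{z\in Y\setminus W}w_z.
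$$
The step replaces $h$ by its children $haz$ with $z\in Y$. By (1), the decrease in $P$ is $\sum_{z\notin Y}\|F_{a,z}p_h\|$. By (1) and (7), the decrease in $G$ is
$$
\sum_{z\notin Y\cap W}\|F_{a,z}g_h\|\le\sum_{z\notin Y}\|F_{a,z}p_h\|+d.
$$
The decrease in $C$ is $\sum_{z\notin Y\cap W}w_z$, which is at least $d+\sum_{z\in W\setminus Y}w_z$.

Let $j=|Y\setminus W|\le m$. If $j=0$, then $d=0$ and (9) holds. This is always the case when the rule keeps all observations.

Otherwise $|W|=M$ and $|W\setminus Y|\ge M-m+j$. Because $W$ holds the largest weights, each of its elements has weight at least $d/j$. The decrease in $C$ is therefore at least
$$
d+(M-m+j)\frac dj\ \ge\ d\Big(2+\frac{M-m}{m}\Big)=d\,\frac{M+m}{m}\ \ge\ \frac d\alpha.
$$
This proves (9) for observation selection.

**Conclusion.** Sum (9) over all steps up to the state selections at time $t$. Since $C_t\ge G_t$ by (7),
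$$
1-G_t\le\delta_t^\pi(S)+\alpha(1-C_t)\le\delta_t^\pi(S)+\alpha(1-G_t).
$$
Rearranging and applying (8) gives (5), and with it the first inequality in (6).

For the second, write $\delta=\delta_t^\pi(S)$ and $e=\mathbb P^\pi(E_t(S)\setminus E_t(R))$. Then (5) reads $(1-\alpha)(\delta+e)\le\delta$. Hence $e\le\alpha(\delta+e)\le\alpha$. ∎

### A.2 Corollary 2

Let $f$ be either $r_t-R_{\min,t}$ or $R_{\max,t}-r_t$. In both cases $0\le f\le\Delta_t$, so (6) gives
$$
\mathbb E^\pi[f\mathbf 1_{E_t(R)}]\ge\mathbb E^\pi[f\mathbf 1_{E_t(S)}]-\alpha\Delta_t.
$$
Summing over $t$ in (2) yields $\mathcal L^\pi(R)\ge\mathcal L^\pi(S)-\alpha\Delta$ and $\mathcal U^\pi(R)\le\mathcal U^\pi(S)+\alpha\Delta$. Maximizing over policies whose first action is $a$ completes the proof. ∎

### A.3 Theorem 2

Use the vectors of Appendix A.1 with $\theta_h=\lambda$. Inequalities (7) and (8) still hold, with $R_\lambda$ in place of $R$.

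State selection at $h$ decreases $G$ by at most the decrease in $P$ plus $\lambda|\mathcal X_S(h)|$. Observation selection decreases $G$ by at most the decrease in $P$, because $R_\lambda$ keeps all observations. Thus
$$
1-G_t\le\delta_t^\pi(S)+\lambda N^\pi(S).
$$
Together with (8), this gives the first claim.

Let $\widehat C_T$ be the total credit at time $T$ over all histories that follow $\pi$. Then $\widehat C_T\ge G_T$. Propagation conserves total credit by (1), no step increases it, and each retained pair $(h,x)$ removes exactly $\lambda$. Therefore
$$
\lambda N^\pi(R_\lambda)\le1-\widehat C_T\le1-G_T\le\delta_T^\pi(S)+\lambda N^\pi(S).\qquad∎
$$

### A.4 Theorem 3

Let $\eta=\delta/(2K)$. The chain has a hub, $k-1$ side states, and $2K$ absorbing states. The prior gives $\eta$ to each absorbing state and $1-\delta$ to the hub. From the hub or any side state, the chain moves to each side state with probability $\eta$, and to the hub otherwise.

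Keeping the hub and the side states discards exactly $\delta$. For the three rules, let $d_s$ be the number of side states omitted at time $s\ge1$. We claim that $\mathbb E\,d_s\ge(k-1)/2$.

*Rule 1.* A side state has probability $(1-\delta)\eta<\eta$, so all $2K$ absorbing states outrank it. Hence $d_s=k-1$.

*Rule 2.* At time zero the beam holds the hub and $K-1$ absorbing states. Suppose that it holds these states at some time, with mass $0<w<1$ at the hub. At the next step each side state receives $w\eta$. This is less than the mass $\eta$ of each retained absorbing state. It is also less than the hub's mass $w(1-(k-1)\eta)$, since $k\eta<1$. The beam therefore never changes, and $d_s=k-1$.

*Rule 3.* Let $b$ be the exact belief. The order in which distinct states first appear is distributed as the order of $\xi_x/b(x)$, where the $\xi_x$ are independent unit exponentials. Suppose that $b(x)<b(y)$, and that $x$ is kept while $y$ is not. Exchanging $\xi_x$ and $\xi_y$ produces an outcome in which $y$ is kept and $x$ is not. Hence a side state is no more likely to be kept than any one absorbing state. With $K$ slots, its probability of being kept is at most $K/(2K+1)<1/2$. This proves the claim.

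Now fix $t\ge1$ and the selected sets, and put $D=\sum_{s=1}^td_s$. A trajectory that starts at the hub has independent states at times $1,\dots,t$. It avoids all omitted side states with probability $\prod_s(1-\eta d_s)\le e^{-\eta D}$. Hence
$$
\delta_t(S')\ge(1-\delta)(1-e^{-\eta D}).
$$
Since $0\le D\le(k-1)t$, concavity gives
$$
1-e^{-\eta D}\ge\frac{D}{(k-1)t}\big(1-e^{-\eta(k-1)t}\big).
$$
Taking expectations and using $\mathbb E D\ge(k-1)t/2$ proves the theorem. ∎

### A.5 Theorem 4

**Part (a).** We adapt the usual paging adversary [17]. The chain starts at a hub and has $K$ absorbing bins. At each step, a fraction $\eta=1/(2T)$ of the hub's mass moves to one bin. If the rule kept the hub at the previous time, it omitted some bin, and we choose that bin. Otherwise we choose any bin. Since the rule is deterministic and single-pass, this defines a fixed chain.

The total mass sent to bins is $d=1-(1-\eta)^T\in[1/3,1/2]$. Let $S$ keep the hub and the $k-1$ bins with the largest final mass. Then
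$$
\delta_T(S)\le d\,\frac{K+1-k}{K}.
$$

If the rule ever omits the hub, it discards the trajectory that stays there, which has probability $1-d\ge d$. Otherwise, every transfer enters a bin with no retained mass, so each bin retains at most $\eta$ at all times. In both cases
$$
\delta_T(S')\ge d-K\eta\ge d\Big(1-\frac{3K}{2T}\Big).
$$
Taking $T$ large proves (a).

**Part (b).** Choose an integer $J\ge\max\{2,1/\varepsilon\}$ such that $\beta(J-1)$ is an integer. Choose $T$ with $(1-1/J)^T\le\varepsilon/2$, and an integer $D$ with $J/(2\sqrt D)\le\varepsilon/2$. Set
$$
n=JD^T,\qquad K=(J-1)D^T,\qquad k=\beta K.
$$

The chain has $n$ states and a uniform prior. Let $\mathcal P_0$ be the partition into singletons. Obtain $\mathcal P_t$ by ordering the blocks of $\mathcal P_{t-1}$ uniformly at random and merging consecutive groups of $D$. The transition into time $t$ moves each state to a uniform element of its block in $\mathcal P_t$. The exact belief is uniform at all times.

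The last partition has $J$ blocks, and no trajectory ever leaves its block of that partition. Keeping $\beta(J-1)$ of these blocks throughout uses $k$ states and retains mass $\beta(1-1/J)\ge\beta-\varepsilon$.

Now consider a single-pass rule. Let $v_t$ be its retained mass vector after selection at time $t$, and let $\mu_t=\|v_t\|$. Every entry of $v_t$ is at most $1/n$. Condition on the rule's randomness and on the partitions up to time $t-1$. For $B\in\mathcal P_{t-1}$, put
$$
y_B=\frac{n}{|B|}\sum_{x\in B}v_{t-1}(x)\in[0,1].
$$
These numbers have average $\mu_{t-1}$.

Let $Y_i$ be their average over the $i$-th new group. It is the mean of $D$ samples drawn without replacement, so it has expectation $\mu_{t-1}$ and variance at most $1/(4D)$. Before selection, each state of the $i$-th new block carries mass $Y_i/n$. Whichever $K$ states are kept,
$$
\mu_t\le\frac Kn\,\mu_{t-1}+\frac1{|\mathcal P_t|}\sum_i|Y_i-\mu_{t-1}|.
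$$
Taking expectations gives
$$
\mathbb E\mu_t\le\Big(1-\frac1J\Big)\mathbb E\mu_{t-1}+\frac1{2\sqrt D}.
$$
By iteration, $\mathbb E\mu_T\le(1-1/J)^T+J/(2\sqrt D)\le\varepsilon$. ∎

### A.6 Theorem 5

We use the main theorem of Guruswami and Lee [7]. A set of vertices is *independent* if it contains no hyperedge.

> For all integers $Q,q\ge2$ and every $\varepsilon'>0$, given a $Qq$-uniform hypergraph, it is NP-hard to distinguish between the following cases.
>
> **Yes:** there is a coloring with $q$ colors in which every color appears at least $Q-1$ times in every hyperedge.
>
> **No:** every independent set has measure at most $\varepsilon'$.

The measure of a set is its fraction of the vertices. Our reduction also works if the vertices are weighted, or if a hyperedge is a tuple with repeated vertices.

**Construction.** Choose positive integers $p<q$ with $\beta-\varepsilon\le p/q<\beta$. Then choose $Q\ge2$ so large that
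$$
pQ+q\le\beta(qQ-1). \tag{10}
$$
Let $f=qQ$ and $\varepsilon'=\varepsilon/2$. Given a hypergraph on $n$ vertices, put
$$
K=fn-1,\qquad N=fn\,\lceil\ln(2/\varepsilon)\rceil.
$$

The states of the chain are the vertices, together with $fn$ auxiliary states $(i,j)\in[f]\times[n]$. The prior is the vertex measure. A *round* for the hyperedge $e=(v_1,\dots,v_f)$ consists of two steps.

1. Each vertex $v$ of $e$ moves to a uniformly random auxiliary state $(i,j)$ with $v_i=v$. All other states stay in place.
2. Each auxiliary state $(i,j)$ moves to $v_i$. All vertices stay in place.

The chain runs $fN$ rounds for each hyperedge, so its description has polynomial size. A trajectory that starts at $v$ is back at $v$ after every round, and its moves in different rounds are independent.

**Yes case.** Let $I$ be the union of the $p$ color classes of largest measure. Its measure is at least $p/q\ge\beta-\varepsilon$. In any hyperedge, the number of positions occupied by vertices of $I$ is at most
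$$
qQ-(q-p)(Q-1)=pQ+q-p.
$$
Keep $I$ at all times. In the middle of each round, also keep the auxiliary states $(i,j)$ with $v_i\in I$. This retains every trajectory that starts in $I$. By (10), the width is at most
$$
(pQ+q-p)n+n\le(pQ+q)n\le\beta(f-1)n\le\beta K.
$$
Since the width is an integer, it is at most $\lfloor\beta K\rfloor$.

**No case.** Fix any simplification of width $K$. Let $\rho(v)$ be the probability that a trajectory starting at $v$ is retained until the end.

Consider a hyperedge $(v_1,\dots,v_f)$. In the middle of each of its $fN$ rounds, some auxiliary state is omitted, because $K<fn$. Hence there is a position $i$ such that a state of the form $(i,j)$ is omitted in at least $N$ of these rounds. In each such round, a trajectory from $v_i$ visits an omitted state with probability at least $1/(fn)$. Therefore
$$
\rho(v_i)\le\Big(1-\frac1{fn}\Big)^N\le\frac\varepsilon2.
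$$

It follows that $\{v:\rho(v)>\varepsilon/2\}$ is independent, and so has measure at most $\varepsilon/2$. The total retained mass is at most $\varepsilon/2+\varepsilon/2=\varepsilon$, which gives $\delta_T\ge1-\varepsilon$. ∎
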